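# Branch-and-Cut Certificates of Linear Degree for Polynomial Programs in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Dynamic inequality generation replaces one certificate of high degree by many inferences of low degree. We ask how low the degree can be kept when this idea is combined with branching and the optimal value has to be certified exactly. We prove that for every $n$ there is a constant $C_n$ such that every valid lower bound for a polynomial program of degree $d$ in $n$ variables, including the optimal value, has a finite branch-and-cut certificate of degree at most $C_nd$. Branching is on the signs of polynomials, and each leaf is closed by a linear program. No compactness assumption or constraint qualification is needed. In contrast, a single Positivstellensatz identity can require degree $d^{n-1}$. The result follows from a truncated form of the Artin–Lang theorem: a consistent assignment of signs to the polynomials of degree at most $C_nd$ is realized by a real point on any finite set of polynomials of degree at most $d$. Our constant is very large, and we show that any valid constant grows at least linearly in $n$. We do not bound the number of nodes.

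**Keywords** Polynomial programming · Branch-and-cut · Inequality generation · Positivstellensatz · Degree bounds

## 1 Introduction

In a polynomial program one minimizes a polynomial subject to finitely many polynomial inequalities. An upper bound on the optimal value is certified by a feasible point. A lower bound requires a proof that a system of polynomial inequalities has no real solution. In the hierarchies of Lasserre [19] and Parrilo [23] this proof is one algebraic identity, and the degree of the identity determines the size of the relaxation.

Ghaddar, Vera, and Anjos [9] proposed to keep the degree fixed and to strengthen the relaxation by generating valid inequalities, each of which may be used to derive the next. Their scheme generalizes the lift-and-project method of Balas, Ceria, and Cornuéjols [2]. They obtain exactness for certain binary problems, show by an example that it can fail for continuous ones, and suggest using the scheme within branch-and-cut. This raises a basic question: how large must the degree be for such a method to certify the optimal value of an arbitrary polynomial program?

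Several results address the case in which some slack is allowed. The successive relaxations of Kojima and Tunçel [17] converge in the limit for compact quadratic problems. Ahmadi, Dash, Hua, and Stellato [1] show that every positive definite form has a disjunctive sum-of-squares certificate of its own degree. Fawzi, Malinowski, Fawzi, and Fawzi [8] search computationally for dynamic certificates.

Less is known about exact certificates. Proofs by case distinction were formalized by Coste, Lombardi, and Roy [6]. Lombardi, Perrucci, and Roy [21] bound the degree in the Positivstellensatz by a tower of five exponentials. Their method eliminates one variable at a time, and already the resultants in one elimination step square the degree. Linear bounds are known in low dimension. Hilbert [13] certifies a non-negative polynomial of degree $d$ in two variables by a chain of identities of degree at most $2d$, and Blekherman, Sinn, Smith, and Velasco [3,4] have extended this method to curves and certain surfaces. We are not aware of a linear bound for general systems in three or more variables.

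In this paper we prove a bound that is linear in $d$ in every fixed dimension (Theorem 1). For fixed $n$, the number of monomials in each relaxation is thus at most a constant multiple of the number of monomials of degree at most $d$. The theorem asserts the existence of a certificate. It does not bound the size of the tree or say how to choose the branching polynomials.

The rest of this section fixes notation and recalls certificates without branching. In Section 2 we define the scheme and reduce Theorem 1 to a statement about assignments of signs (Theorem 2). In Section 3 we realize such an assignment along a complex arc, and in Section 4 we pass from the arc to a real point. Section 5 shows that the constant must depend on $n$.

### 1.1 Polynomial Programming

Let $\mathbf R_k$ be the space of real polynomials of degree at most $k$ in $x=(x_1,\dots,x_n)$. Its dimension $N(k)=\binom{n+k}{n}$ satisfies
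$$N(k')\le (k'/k)^nN(k)\qquad(k'\ge k\ge1).\tag{1}$$
We consider the problem
$$\textbf{(PP)}\qquad \rho=\inf\{f(x):x\in\mathbb R^n,\ g_i(x)\ge0\text{ for }i\in I\},$$
where $I$ is finite, $d\ge1$, and $f,g_i\in\mathbf R_d$. A real number $\lambda$ satisfies $\lambda\le\rho$ if and only if
$$\lambda-f>0,\qquad g_i\ge0\quad(i\in I)\tag{2}$$
has no real solution. More generally, a *system of degree $d$* is a finite list of conditions $p>0$, $p\ge0$, $p=0$ or $p\ne0$ with $p\in\mathbf R_d$.

### 1.2 Certificates without Branching

We use the Krivine–Stengle Positivstellensatz in the following form.

**Proposition 1** [5, Theorem 4.4.2] *Let $G$ and $H$ be finite sets of polynomials, and let $\pi=\prod_{g\in G}g$. The system $g>0$ $(g\in G)$, $h=0$ $(h\in H)$ has no real solution if and only if*
$$\pi^{2M}+s+\sum_{h\in H}\delta_hh=0\tag{3}$$
*for some integer $M\ge0$, some polynomials $\delta_h$, and some sum $s$ of products of squares and elements of $G$.*

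The degree of (3) is not linear in $d$ when $n\ge3$, as a classical example shows (see [11]).

*Example 1* For $n\ge3$ and $d\ge2$, consider the equations
$$x_1^d=0,\qquad x_i=x_{i+1}^d\quad(1\le i\le n-2),\qquad x_{n-1}x_n=1.$$
Put $x_n=1/\tau$ and $x_i=\tau^{d^{n-1-i}}$ for $i<n$. All equations except the first hold, so (3) gives $|\delta_1(x)|\,\tau^{d^{n-1}}\ge1$ for $\tau>0$. Letting $\tau\to0$ shows that $\deg\delta_1\ge d^{n-1}$.

## 2 Branch-and-Cut for Polynomial Programs

### 2.1 The Scheme

Fix a system of degree $d$ and an integer $D\ge d$. A *node* assigns a sign in $\{-1,0,1\}$ to finitely many polynomials in $\mathbf R_D$. Let $H$ consist of those with sign $0$. Let $G$ consist of the constant $1$ and of the remaining polynomials, each multiplied by its sign. The node is *closed* if one of its signs violates a condition of the system, or if
$$\sum_{g,g'\in G}\lambda_{gg'}\,gg'+\sum_{h\in H}\delta_hh=0,\qquad\lambda_{gg'}\ge0,\qquad\sum\lambda_{gg'}=1\tag{4}$$
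for some scalars $\lambda_{gg'}$ and polynomials $\delta_h$, with every term of degree at most $D$. Condition (4) is a linear program with $N(D)+1$ equations.

**Algorithm 1** Generic branch-and-cut scheme of degree $D$

> Start with the node that assigns no signs.
> **while** some leaf is not closed **do**
>   Choose such a leaf and a polynomial $p\in\mathbf R_D$.
>   Give the leaf three children, with $p>0$, $p=0$ and $p<0$.
> **end while**

When the branch $p<0$ is closed, the valid inequality $p\ge0$ has been generated, and it remains available in the other two branches. A finite tree whose leaves are all closed is a *certificate of degree $D$*. It proves that the system has no real solution. Our main result is the converse.

**Theorem 1** *For every $n$ there is a constant $C_n$ such that every system of degree $d$ in $n$ variables with no real solution has a certificate of degree $C_nd$. In particular this holds for (2) whenever $\lambda\le\rho$, including $\lambda=\rho$ if $\rho$ is finite.*

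### 2.2 Sign Rules

A *sign rule of degree $D$* is a map $\sigma:\mathbf R_D\to\{-1,0,1\}$ such that

- $\sigma(\lambda)=\operatorname{sign}\lambda$ for all $\lambda\in\mathbb R$;
- $\sigma(pq)=\sigma(p)\sigma(q)$ whenever $p,q,pq\in\mathbf R_D$;
- $\sigma(p+q)=\sigma(p)$ whenever $\sigma(q)\in\{0,\sigma(p)\}$.

**Lemma 1** *A system of degree $d\le D$ has a certificate of degree $D$ if and only if no sign rule of degree $D$ satisfies it.*

*Proof* A sign rule that satisfies the system selects one leaf of any tree. It would give the sign $1$ to the left-hand side of an identity (4) at that leaf, so the leaf is not closed.

Conversely, suppose that there is no such sign rule. Each axiom involves at most three coordinates of the compact space $\{-1,0,1\}^{\mathbf R_D}$. Hence there is a finite set of polynomials on which every assignment of signs violates an axiom or the system. Branch on all of these polynomials. A violated axiom gives an identity (4), obtained from $\lambda-\lambda\cdot1=0$, from $p\cdot q-(pq)=0$, or from $p+q-(p+q)=0$. □

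Theorem 1 therefore follows from the next statement.

**Theorem 2** *For every $n$ there is a constant $C_n$ with the following property. If $\sigma$ is a sign rule of degree $C_nd$ and $\mathcal F\subset\mathbf R_d$ is finite, then some $x\in\mathbb R^n$ satisfies $\operatorname{sign}p(x)=\sigma(p)$ for all $p\in\mathcal F$.*

## 3 From Sign Rules to Complex Arcs

A sign rule is *strict* if $\sigma(p)\ne0$ for all $p\ne0$. In this section $\sigma$ is strict. The general case is reduced to this one in Section 4.4.

### 3.1 Weights

A strict rule is a total order on the vector space $\mathbf R_D$. For $q\ne0$ we write

- $p\prec q$ if $\sigma(q+\lambda p)=\sigma(q)$ for all $\lambda\in\mathbb R$;
- $p\approx q$ if $p-q\prec q$;
- $p\sim q$ if $p\approx\lambda q$ for some $\lambda\ne0$.

For nonzero $p$ and $q$, exactly one of $p\prec q$, $q\prec p$ and $p\sim q$ holds. Indeed, for positive $p$ and $q$ the three cases correspond to $\sup\{\lambda:\sigma(p-\lambda q)=1\}$ being zero, infinite, or neither. It follows that the nonzero elements of $\mathbf R_k$ fall into exactly $N(k)$ classes under $\sim$, and that any set of representatives is a basis. This is a truncated version of a valuation with one-dimensional leaves [15].

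Within degree $D$, all three relations are unchanged when both sides are multiplied by the same nonzero polynomial. They therefore extend to fractions by cross-multiplication. The *degree* of a fraction is the larger of the degrees of its numerator and denominator. On fractions of degree at most $D/3$ the relations are transitive and compatible with products.

**Proposition 2** *There is a constant $B_n$ such that, for every $k\ge1$ and every strict sign rule of degree at least $B_nk$, there are maps $w:\mathbf R_k\setminus\{0\}\to\mathbb Z$ and $c:\mathbf R_k\setminus\{0\}\to\mathbb R\setminus\{0\}$ with the following properties.*

- (W1) *$w(pq)=w(p)+w(q)$ and $c(pq)=c(p)c(q)$ whenever $\deg pq\le k$.*
- (W2) *$w(p)>w(q)$ if and only if $p\prec q$.*
- (W3) *$c(p)$ has the sign $\sigma(p)$, and $c(p)=\lambda c(q)$ whenever $p\approx\lambda q$.*

The proof uses two standard results.

*The Freiman–Ruzsa theorem* [24,25]. For every $K$ there are integers $r_0,s\ge1$ such that, if $A\subset\mathbb Z$ is finite and nonempty with $|A+A|\le K|A|$, then
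$$A-A\subseteq P\subseteq s(A-A)\quad\text{for some}\quad P=\Big\{\sum_{i}l_i\pi_i:\ l_i\in\mathbb Z,\ |l_i|\le N_i\Big\}$$
with at most $r_0$ generators $\pi_i$. Here $s(A-A)$ is the $s$-fold sumset. (Ruzsa's theorem gives a progression $P_0\subseteq2A-2A$ of bounded rank and of size comparable to $|A|$. The covering lemma gives $A\subseteq X+P_0-P_0$ with $X\subseteq A$ of bounded size. One adds the elements of $X-X$ as generators to $2(P_0-P_0)$.)

*The Steinitz lemma* [12]. Vectors in the unit ball of a norm on $\mathbb R^r$ whose sum is zero can be ordered so that all partial sums have norm at most $r$.

*Proof of Proposition 2* We use induction on $k$. Every fraction below has degree at most $k$ times a constant that depends only on $n$, and $B_n$ is three times that constant.

*Step 1.* We construct a box $\mathcal B=\prod_{i\le r}[-N_i,N_i]$, with integers $N_i\ge1$ and with $r$ bounded in terms of $n$, and positive fractions $\Phi(l)$ for $l\in3r\mathcal B\cap\mathbb Z^r$. They will satisfy
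$$\Phi(0)=1,\qquad\Phi(l)\Phi(l')\approx\Phi(l+l')\tag{5}$$
whenever all terms are defined, and every nonzero $p\in\mathbf R_k$ will satisfy $p\sim\Phi(l)$ for some $l\in\mathcal B$.

Suppose that for each $i$ we are given positive fractions $e_i(0)=1,e_i(1),\dots,e_i(N_i)$ of degree at most $k$ with $e_i(l+1)\approx e_i(l)e_i(1)$. Extend this sequence by
$$e_i(jN_i+l)=e_i(N_i)^je_i(l)\qquad(j\in\mathbb Z,\ 0\le l<N_i).$$
The relation $e_i(l+1)\approx e_i(l)e_i(1)$ persists, and induction on $|l'|$ gives $e_i(l)e_i(l')\approx e_i(l+l')$ in the range that we use. Thus $\Phi(l)=\prod_ie_i(l_i)$ satisfies (5) and has degree $O(r^2k)$. It remains to choose the $e_i$.

Let $r_0$ and $s$ be the constants for $K=2^n$. If $k\le6s$, take one positive representative $e_i(1)$ of each class of $\mathbf R_k$, with $N_i=1$.

If $k>6s$, let $w'$ be the weight in degree $k-1$ given by induction. Put $h=\lfloor(k-1)/(3s)\rfloor$, so that $k\le6sh$, and let $A=w'(\mathbf R_h\setminus\{0\})$. By (1),
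$$|A+A|\le N(2h)\le2^nN(h)=2^n|A|.$$
Take $P$ from the Freiman–Ruzsa theorem. Each $\pi\in P$ is the weight of a fraction $\psi(\pi)$ of degree at most $sh$. Since $3sh\le k-1$, properties (W1) and (W2) for $w'$ give $\psi(\pi)\psi(\pi')\sim\psi(\pi+\pi')$ whenever $\pi,\pi',\pi+\pi'\in P$. We may therefore choose the $e_i(l)$ successively as real multiples of $\psi(l\pi_i)$. As $A-A\subseteq P$, every ratio of nonzero elements of $\mathbf R_h$ is then equivalent under $\sim$ to some $\Phi(l)$ with $l$ in the box.

Now choose a maximal family of positive $\xi\in\mathbf R_k$ such that the sets $\xi\cdot(\mathbf R_h\setminus\{0\})$ meet pairwise disjoint sets of classes. It has at most $N(k+h)/N(h)\le(6s+1)^n$ members. By maximality, each nonzero $p\in\mathbf R_k$ satisfies $pq\sim\xi q'$ for some member $\xi$ and some nonzero $q,q'\in\mathbf R_h$. Adding the members as generators with $N_i=1$ completes Step 1.

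*Step 2.* Let $Z_+$ be the set of $l\in3\mathcal B\cap\mathbb Z^r$ with $\Phi(l)\prec1$. Let $Z_0$ be the set of those for which $\Phi(l)\approx\chi(l)$ for some real $\chi(l)>0$. Consider any finite sequence in $Z_0\cup Z_+$ with sum zero. By the Steinitz lemma we can order it so that its partial sums lie in $3r\mathcal B$. Applying (5) along the partial sums, which begin and end at $0$, shows that no term lies in $Z_+$ and that the product of the values of $\chi$ is $1$.

By Farkas' lemma there is therefore an integral linear form $\omega$ that vanishes on $Z_0$ and is positive on $Z_+$. Moreover $\chi$ extends to a homomorphism on the group generated by $Z_0$, and then to $\mathbb Z^r$ because $\mathbb R_{>0}$ is divisible.

For $p\ne0$ write $p\approx\gamma(p)\Phi(l(p))$, where $\gamma(p)\in\mathbb R$ and $l(p)\in\mathcal B$ depends only on the class of $p$. Define
$$w(p)=\omega(l(p)),\qquad c(p)=\gamma(p)\chi(l(p)).$$
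Property (W3) is immediate, and (W2) holds because $p/q\sim\Phi(l(p)-l(q))$. Finally, $l(p)+l(q)-l(pq)$ lies in $Z_0$, and $\chi$ takes the value $\gamma(pq)/(\gamma(p)\gamma(q))$ there. This gives (W1). □

### 3.2 Construction of the Arc

The next lemma is a standard consequence of vanishing theorems. The argument is the one behind the global generation results of Kollár [18] and the effective Nullstellensatz of Ein and Lazarsfeld [7].

Let $y_0=1,y_1,\dots,y_N$ be functions of the form $t^eq(x)$, with $e\in\mathbb Z$ and $q\in\mathbf R_k$, such that $\mathbb R(t,x)$ is finite over $\mathbb R(t,y)$. By resolution of singularities there is a smooth variety $X$ over $\mathbb R$ with function field $\mathbb R(t,x)$, projective over the affine $t$-line, on which $(y_0:\dots:y_N)$ is a morphism. Let $\mathcal H$ be the invertible sheaf of rational functions generated by the $y_i$, and put
$$M_j=H^0(X,\omega_X\otimes\mathcal H^j).$$
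We regard $M_1\subseteq M_2\subseteq\cdots$ as spaces of rational $(n+1)$-forms.

**Lemma 2**

1. *$M_j$ is a finitely generated $\mathbb R[t]$-module. It is spanned over $\mathbb R$ by forms $t^eg(x)\,dx\wedge dt$ with $e\in\mathbb Z$ and $g\in\mathbf R_{jk}$.*
2. *If global sections $s_1,\dots,s_p$ generate $\mathcal H$, then $M_{j+1}=\sum_is_iM_j$ for $j\ge n+1$.*

*Proof* Finite generation follows from projectivity. A form lies in $M_j$ if and only if its order along each prime divisor, on each smooth model over the $t$-line, is at least $j\min_i\operatorname{ord}y_i$. The divisors of $\mathbb A^n\times\{t\ne0\}$ show that such a form is $g\,dx\wedge dt$ with $g\in\mathbb R[x,t,t^{-1}]$. The hyperplane at infinity shows that $\deg_xg\le jk$. The criterion is invariant under $t\mapsto\lambda t$, so $M_j$ is graded by the powers of $t$. This proves part 1.

The sheaf $\mathcal H$ is nef and big over the affine $t$-line. The relative Kawamata–Viehweg theorem [16, Theorem 1-2-3] therefore gives $H^i(X,\omega_X\otimes\mathcal H^l)=0$ for $i,l\ge1$. For $i>n$ this group vanishes for every $l$, since the fibers have dimension at most $n$. Hence $H^i(X,\omega_X\otimes\mathcal H^{j-i})=0$ for all $i\ge1$ when $j\ge n+1$. Part 2 follows by taking cohomology of the exact Koszul complex of the $s_i$, twisted by $\omega_X\otimes\mathcal H^{j+1}$. □

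An *arc* is a point $z$ whose coordinates are formal Puiseux series in $t$ with complex coefficients. The *leading term* of a nonzero series is its term of lowest order.

**Proposition 3** *Suppose that $w$ and $c$ satisfy (W1)–(W3) in degree $(n+2)k$. Then there is an arc $z$ such that $p(z)$ has leading term $c(p)t^{w(p)}$ for every nonzero $p\in\mathbf R_k$.*

*Proof* Choose a basis $q_0=1,q_1,\dots,q_N$ of $\mathbf R_k$ with distinct weights and with $c(q_i)=1$, and put $y_i=t^{-w(q_i)}q_i$. Let $Y\subset\mathbb P^N\times\mathbb A^1$ be the Zariski closure of the set of points $((y_0:\dots:y_N),t)$ with $t\ne0$. Suppose first that $o=((1:\dots:1),0)$ lies in $Y$. Take a complex curve in $Y$ through $o$ that meets this set, and parametrize a branch at $o$ by $t$. This gives an arc along which every $y_i$ has leading term $1$, as required.

Suppose now that $o\notin Y$. Then the sections $y_i-y_0$ and $ty_0$ generate $\mathcal H$, so Lemma 2 gives
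$$M_{n+1}\subseteq M_{n+2}=tM_{n+1}+\sum_i(y_i-1)M_{n+1}.\tag{6}$$
The form $dx$ has a pole of order $n+1\le(n+1)k$ at infinity, so $M_{n+1}$ contains $t^e\,dx\wedge dt$ for large $e$. Let $\nu$ be the least value of $e+w(g)$ over the nonzero forms $t^eg\,dx\wedge dt$ in $M_{n+1}$. It exists by finite generation.

Consider the space of forms $\sum_et^eg_e\,dx\wedge dt$ in which each $g_e\in\mathbf R_{(n+2)k}$ is zero or satisfies $e+w(g_e)\ge\nu$. On this space let $\ell$ be the sum of the $c(g_e)$ with $e+w(g_e)=\nu$. By (W2) and (W3), $\ell$ is linear, and it is nonzero on $M_{n+1}$. For $\eta\in M_{n+1}$ we have $\ell(t\eta)=0$, and $\ell(y_i\eta)=\ell(\eta)$ by (W1). This contradicts (6). □

## 4 From Complex Arcs to Real Points

An arc $z$ is *$D$-real* if, for every nonzero $p\in\mathbf R_D$, the series $p(z)$ is nonzero and has a real leading coefficient. The arc in Proposition 3 is $k$-real, but its later coefficients need not be real. Taking real parts does not help, since it can destroy the cancellations that determine the leading terms. This section proves the following statement.

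**Proposition 4** *There is a constant $A_n$ with the following property. If $z$ is $A_nd$-real, then $\mathbb R(x)$ has an ordering and a $\mathbb Q$-valued valuation $v$, trivial on $\mathbb R$, such that*

1. *$0<f\le f'$ implies $v(f)\ge v(f')$;*
2. *each nonzero $p\in\mathbf R_d$ satisfies $v(p)=\operatorname{ord}p(z)$ and has the sign of the leading coefficient of $p(z)$.*

We move the arc in $n$ successive directions, each time almost as far as is possible without changing the leading terms of low degree. After these moves the arc has a neighborhood with good coordinates, and Lemma 2 shows that this neighborhood is real.

Along a straight line all derivatives of a polynomial have smaller degree, which is the basis of Thom's lemma [5]. Along a curve the degrees of the derivatives grow. We show that a bounded number of derivatives is nevertheless enough.

### 4.1 Taylor Expansions

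Write $|f|=\exp(-\operatorname{ord}f)$ for a series $f$ in $t$. This absolute value is ultrametric, and it equals $1$ on nonzero complex numbers. Replacing $t$ by a power of $t$ only rescales orders. When working with a given arc we may thus assume that its exponents are integers.

A *chart of degree $a$* is a tuple $u=(u_1,\dots,u_n)$ in $\mathbf R_a$ whose Jacobian determinant $\Delta$ is not the zero polynomial. It defines commuting derivations $\theta_i=u_i\,\partial/\partial u_i$ of $\mathbb R[x,1/\Delta]$. By Cramer's rule, $\Delta\theta_iq$ is a polynomial of degree at most $\deg q+na$. Put $b=2na$. By induction,
$$\theta_{i_1}\cdots\theta_{i_l}q=g/\Delta^{2l}\quad\text{with}\quad\deg g\le\deg q+lb,\quad\deg\Delta^{2l}\le lb.\tag{7}$$

Fix an integer $\kappa\ge2n$ and put
$$m=(\kappa^2+2)^n,\qquad k=(m+1)b,\qquad\Psi(\kappa)=2n(\kappa^2+2)^{n+1}.$$
Then $(\kappa^2+1)k\le\Psi(\kappa)a$. In this subsection $z$ is a $\Psi(\kappa)a$-real arc, and $\theta=\sum_i\eta_i\theta_i$ for some nonzero $\eta\in\mathbb Z^n$. For $h\in\mathbb R[x,1/\Delta]$ let
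$$\hat h(T)=\sum_{i\ge0}\frac{(\theta^ih)(z)}{i!}\,T^i.$$
The map $h\mapsto\hat h$ is a ring homomorphism that turns $\theta$ into $d/dT$. For $F=\sum F_iT^i$ put $\|F\|_s=\sup_i|F_i|s^i$. Then $s\|F'\|_s\le\|F\|_s$.

Call $h$ *flat at $s$* if $\|\hat h\|_s=|h(z)|$. Let $r$ be the largest $s$ at which every element of $\mathbf R_k$ is flat. Since $z$ is $k$-real, $\mathbf R_k$ has a basis whose values at $z$ have distinct orders, and it suffices to test flatness on this basis. By (7) the numbers $|\theta^iq(z)|$ grow at most exponentially, so $r>0$. Also $r\le1$, because $\hat u_i=u_i(z)e^{\eta_iT}$. As $\Delta$ and the variables are flat at $r$, every $\|\hat h\|_r$ is finite.

**Lemma 3** *Let $q\in\mathbf R_{\kappa^2k}$, and let $h$ be one of $q,\theta q,\theta_1q,\dots,\theta_nq$. There are $a_0,\dots,a_m\in\mathbf R_k$, not all zero, such that*
$$\sum_{i=0}^ma_i\,\theta^ih=0.\tag{8}$$
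*Moreover $\|\hat h\|_s=\max_{i<m}|\hat h_i|s^i$ for $0<s\le r$. If $s<r$ and $\hat h\ne0$, every term of index at least $m$ is strictly smaller than this maximum.*

*Proof* Equation (8) comes from a dimension count of the kind used for D-finite series [20]. By (7), the polynomials $\Delta^{2m+2}a_i\theta^ih$ lie in $\mathbf R_{(\kappa^2+2)k}$. By (1) this space has dimension at most $mN(k)$, while there are $(m+1)N(k)$ unknowns.

Let $s<r$ and $\hat h\ne0$. The terms $|\hat h_i|s^i$ tend to zero. Let $M$ be the least index at which they are maximal, and let $i_0$ be the largest index that maximizes $|a_i(z)|s^{-i}$.

Suppose that $M\ge i_0$. The coefficient of $T^{M-i_0}$ in $\sum_i\hat a_i\hat h^{(i)}$ is a sum of positive integer multiples of the products $(\hat a_i)_l\,\hat h_{M-i_0+i-l}$. Since $a_i$ is flat at $s$, such a product has absolute value at most
$$|a_i(z)|s^{-i}\,\|\hat h\|_s\,s^{i_0-M}.$$
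It attains the largest of these bounds only if $i\le i_0$ and $M-i_0+i-l\ge M$, that is, only for $(i,l)=(i_0,0)$. For this pair it does attain it. The coefficient is therefore nonzero, contrary to (8).

Hence $M<i_0\le m$. Letting $s$ increase to $r$ gives the formula at $r$. Finally, for $s<r$ and $i\ge m$,
$$|\hat h_i|s^i\le\|\hat h\|_r(s/r)^m<\|\hat h\|_r(s/r)^{m-1}\le\|\hat h\|_s.\qquad□$$

The next lemma says that the radius $r$ is detected in degree $k$.

**Lemma 4** *Some nonzero $q\in\mathbf R_k$ satisfies $r\|\hat q'\|_r=|q(z)|$.*

*Proof* If $r=1$, take $q=u_i$ with $\eta_i\ne0$. Suppose that $r<1$ and that the lemma fails. Adjoin a real power $\tau$ of $t$ with $|\tau|=r$, and substitute $\tau T$ for $T$. The norm, now written $\|\cdot\|$, becomes the supremum of the absolute values of the coefficients.

Let $E(i)$ be the maximum of $\|Q^{(i)}\|/\|Q\|$, where $Q$ runs over the series of the basis of $\mathbf R_k$ chosen above. The same bound then holds for all nonzero elements of $\mathbf R_k$. The sequence $E$ is nonincreasing, $E(0)=1$, and $E(1)<1$.

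For each such $Q$, scaled to have norm $1$, equation (8) takes the form $\sum_iA_iQ^{(i)}=0$, where
$$\|A_i\|=|A_i(0)|,\qquad\max_i\|A_i\|=1,\qquad\|A_i^{(l)}\|\le E(l)\|A_i\|.$$
Let $i_1$ be the least index with $\|A_{i_1}\|=1$. Then $i_1\ge1$, since otherwise $A_0Q$ would be larger than all other terms. Choose $\gamma\in(0,1)$ that bounds $E(1)$ and all $\|A_i\|$ with $i<i_1$, for all the finitely many $Q$.

We claim that every derivative $W$ of $Q$ satisfies
$$\Big\|\sum_{i\ge i_1}A_iW^{(i-i_1)}\Big\|=\|W\|.\tag{9}$$
We may assume that $W\ne0$. Since $E(1)<1$, we may also replace each $A_i$ by $A_i(0)$. The claim is then clear if $i_1$ is the only index with $|A_i(0)|=1$.

If there is a second such index, then $\tau$ is a rational power of $t$, and all coefficients lie in one field $K=\mathbb C((t^{1/e}))$. Scale $W$ to have norm $1$, and let $\overline W\in\mathbb C[[T]]$ be its reduction, which is nonzero. If (9) fails, then $\overline W$ is annihilated by a differential operator with constant coefficients and nonzero constant term. So $\overline W$ is a nonzero exponential polynomial with nonzero exponents, and it is transcendental over $\mathbb C(T)$.

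On the other hand, put $U=(e^{\tau T}-1)/\tau$. The series $\hat x(\tau T)$ is a nonsingular solution of the equations $u_i(x)=u_i(z)(1+\tau U)^{\eta_i}$. Hence it is algebraic over $K(U)$, and so is $W$. Since $|\tau|<1$, the series $U$ reduces to $T$. Normalizing a polynomial relation between $U$ and $W$ and reducing it shows that $\overline W$ is algebraic over $\mathbb C(T)$. This contradiction proves (9).

Now differentiate the equation $M\ge1$ times:
$$\sum_{i\ge i_1}A_iQ^{(i+M)}=-\sum_{i<i_1}A_iQ^{(i+M)}-\sum_{l=1}^M\binom Ml\sum_{i=0}^mA_i^{(l)}Q^{(i+M-l)}.$$
By (9), the left-hand side has norm $\|Q^{(M+i_1)}\|\ge\|Q^{(M+m)}\|$. Treating $i=0$ and $i\ge1$ separately in the double sum gives
$$E(M+m)\le\max\Big\{\max_{0\le l\le M}\gamma E(l)E(M-l),\ \max_{1\le l\le M}E(l)E(M+1-l)\Big\}.$$

Put $\beta=\gamma^{1/(2m)}$. We show by induction that $E(i)\le\beta^{i+m}$ for all $i\ge1$. For $i\le m$ this follows from $E(i)\le\gamma$. For $i=M+m$, both inner maxima above are at most $\beta^{M+2m}$. Consequently every element of $\mathbf R_k$ is flat at $r/\beta>r$, which contradicts the choice of $r$. □

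### 4.2 Moving the Arc

A *frame of type $(j,\kappa)$ and degree $a$* consists of a chart $u$ of degree $a$ and a $\kappa a$-real arc $z$ such that
$$|\theta_iq(z)|\le|q(z)|\qquad(1\le i\le j,\ q\in\mathbf R_{\kappa a}).\tag{10}$$
By the quotient rule, (10) also holds for ratios of such polynomials.

**Lemma 5** *Let $1\le j\le n$ and $\kappa\ge2n$. Given a frame $(u,z)$ of type $(j-1,\Psi(\kappa))$ and degree $a$, there is a frame $(u',z')$ of type $(j,\kappa)$ and degree $a'\ge a$ such that each nonzero $q\in\mathbf R_a$ has the same leading term at $z$ and at $z'$.*

*Proof* Apply Section 4.1 with $\theta=\theta_j$. Choose a rational number $\varepsilon$ such that $s=|t^\varepsilon|$ is smaller than $r$ and sufficiently close to it, and such that $i\varepsilon\notin\mathbb Z$ for $0<i<m$. Put $z'=\hat x(t^\varepsilon)$. This series converges, and $h(z')=\hat h(t^\varepsilon)$ for all $h\in\mathbb R[x,1/\Delta]$.

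For each $h$ in Lemma 3 with $\hat h\ne0$, the sum $\hat h(t^\varepsilon)$ has a unique largest term, and its index is less than $m$. Thus
$$|h(z')|=\|\hat h\|_s=\max_{l<m}|\theta^lh(z)|s^l.\tag{11}$$
By (7), this term has a real leading coefficient, so $z'$ is $\kappa^2k$-real. Polynomials that are flat at $r$ keep their leading terms. In particular this holds for the elements of $\mathbf R_a$.

For $i<j$ and $q\in\mathbf R_{\kappa^2k}$, equations (7), (10) and (11) give
$$|\theta_iq(z')|=\max_{l<m}|\theta_i\theta^lq(z)|s^l\le\max_{l<m}|\theta^lq(z)|s^l=|q(z')|.\tag{12}$$

Next we find $a'\in\{k,\kappa k\}$ and $p\in\mathbf R_{a'}$ with $\theta p(z')\ne0$ such that
$$\left|\frac{\theta q}{q}(z')\right|\le\left|\frac{\theta p}{p}(z')\right|\qquad(0\ne q\in\mathbf R_{\kappa a'}).\tag{13}$$

*Case 1: some $p\in\mathbf R_{\kappa k}$ is not flat at $r$.* Put $a'=\kappa k$. For $s$ close to $r$, the largest term of $\hat p(t^\varepsilon)$ has positive index. So the right-hand side of (13) equals $1/s$. The left-hand side is at most $1/s$ by (11).

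*Case 2: every element of $\mathbf R_{\kappa k}$ is flat at $r$.* Put $a'=k$, and let $p$ be the polynomial given by Lemma 4. The left-hand side of (13) is at most $1/r$. By (7), $\theta p$ is a ratio of elements of $\mathbf R_{\kappa k}$, so it is flat at $r$. Hence $|\theta p(z')|=\|\hat p'\|_r=|p(z')|/r$.

Let $u'$ be obtained from $u$ by replacing $u_j$ with $p$. Its Jacobian is $\Delta\,\theta_jp/u_j\ne0$, and its derivations are
$$\theta_j'=\frac{p}{\theta_jp}\,\theta_j,\qquad\theta_i'=\theta_i-\frac{\theta_ip}{p}\,\theta_j'\quad(i\ne j).$$
By (12) and (13), they satisfy (10) at $z'$ for $i\le j$ and $q\in\mathbf R_{\kappa a'}$. □

### 4.3 Construction of the Ordering

*Proof of Proposition 4* Let $A_n$ be the result of applying $\Psi$ to $2n$ a total of $n+1$ times. The chart $u=x$ and the given arc form a frame of type $(0,A_n)$ and degree $d$. After $n$ applications of Lemma 5, we may assume that $(u,z)$ is a frame of type $(n,\Psi(2n))$ and degree $a\ge d$. We use Section 4.1 with $\kappa=2n$. In particular $z$ has integer exponents, and the valuation is rescaled accordingly at the end.

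*Step 1: the Taylor coefficients are bounded.* Let $\theta=\sum\eta_i\theta_i$ with $0\ne\eta\in\mathbb Z^n$. Take $q$ from Lemma 4 and apply Lemma 3 to $\theta q$. This gives $|\theta^iq(z)|r^i=|q(z)|$ for some $1\le i\le m$. But $|\theta^iq(z)|\le|q(z)|$ by (7) and (10). Hence $r=1$.

This holds for every $\eta$. Each $\theta^\alpha=\theta_1^{\alpha_1}\cdots\theta_n^{\alpha_n}$ is a rational linear combination of powers of such derivations $\theta$. Therefore $|\theta^\alpha q(z)|\le|q(z)|$ for all $\alpha$ and all $q\in\mathbf R_k$. It follows that
$$\iota(q)=\sum_\alpha\frac{(\theta^\alpha q)(z)}{\alpha!}\,T^\alpha,\qquad\iota(t)=t,$$
defines a homomorphism $\iota:\mathbb R[t,x]\to\mathbb C[[T_1,\dots,T_n]]((t))$. It is injective, because $t$ and the $n$ elements $\iota(u_i)=u_i(z)e^{T_i}$ are algebraically independent.

Let $v$ be the valuation $\operatorname{ord}_t\circ\iota$ on $\mathbb R(t,x)$. It is integer valued, $v(t)=1$, and $v(q)=\operatorname{ord}q(z)$ for $q\in\mathbf R_k$. Its residue field $\Bbbk$ is a subfield of the fraction field of $\mathbb C[[T]]$. For $f\ne0$ let $\bar f\in\Bbbk$ be the residue of $t^{-v(f)}f$.

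*Step 2: residues of low degree are real.* Let $0\ne q\in\mathbf R_{(n+1)a}$, and let $\lambda_i$ be the constant term of the series $(\theta_iq/q)(z)$. This number is real. The polynomial $\Delta(\theta_iq-\lambda_iq)$ lies in $\mathbf R_k$, and its absolute value at $z$ is smaller than that of $\Delta q$. Hence $v(\theta_iq-\lambda_iq)>v(q)$, which means that $\partial\bar q/\partial T_i=\lambda_i\bar q$. Thus
$$\bar q=c_q\exp(\lambda_1T_1+\dots+\lambda_nT_n)\in\mathbb R[[T]],\tag{14}$$
where $c_q$ is the leading coefficient of $q(z)$.

*Step 3: all residues are real.* Put $y_0=1$ and $y_i=t^{-v(u_i)}u_i$ for $1\le i\le n$. The residues of $y_1,\dots,y_n$ are algebraically independent. So $v$ extends the $t$-adic valuation of $\mathbb R(t,y)$ to the finite extension $\mathbb R(t,x)$. Consequently $\Bbbk$ is generated, as a field, by the residues of elements $f$ that are integral over $\mathbb R[t,y]$.

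Apply Lemma 2 to $y_0,\dots,y_n$, and let $\omega_0=dy_1\wedge\dots\wedge dy_n\wedge dt$. For $f$ as above, the form $f\omega_0$ is regular wherever the $y_i$ are regular. It therefore lies in $M_j$ for large $j$. By part 2 of the lemma,
$$f\in\mathbb R[y]\cdot(M_{n+1}/\omega_0).\tag{15}$$

The center of $v$ on $X$ maps onto the divisor $t=0$ of $\mathbb P^n\times\mathbb A^1$, so it is a divisor. At its generic point, $t$ is a uniformizer and the residues of $y_1,\dots,y_n$ form a transcendence basis of $\Bbbk$. Thus $\omega_0$ generates $\omega_X$ there, and $y_0$ generates $\mathcal H$. It follows that $v\ge0$ on $M_{n+1}/\omega_0$.

By part 1 of the lemma, $M_{n+1}/\omega_0$ is spanned over $\mathbb R$ by functions $t^eg/\Delta$ with $g\in\mathbf R_{(n+1)a}$. By (14), their residues lie in the fraction field of $\mathbb R[[T]]$. By (15), so does all of $\Bbbk$.

*Step 4: the ordering.* Order $\mathbb R[[T]]$ by the sign of the first nonzero coefficient in the graded lexicographic order. This induces an ordering of $\Bbbk$. Declare $f\in\mathbb R(t,x)$ positive if $\bar f>0$. This is an ordering with property 1, and (14) gives property 2. □

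### 4.4 Proof of Theorem 2

Put $C_n=(n+2)A_nB_n$, and let $\sigma$ be a sign rule of degree $C_nd$.

For $p\ne0$ let $\alpha(p)$ be the first multi-index, in the graded lexicographic order, with $\sigma(\partial^\alpha p)\ne0$. It exists because some derivative of $p$ is a nonzero constant. Put
$$\sigma'(p)=\sigma(\partial^{\alpha(p)}p),\qquad\sigma'(0)=0,\qquad\mu(p)=|\alpha(p)|.$$
By Leibniz's rule, $\alpha(pq)=\alpha(p)+\alpha(q)$ and $\sigma'$ is a strict sign rule of the same degree. Moreover $\mu(p)>\mu(q)$ implies $p\prec q$ for $\sigma'$.

Proposition 2 gives maps $w$ and $c$ for $\sigma'$ in degree $(n+2)A_nd$. For every integer $L\ge0$, the pair $(w+L\mu,c)$ also satisfies (W1)–(W3). By Propositions 3 and 4, for each $L$ there are an ordering of $\mathbb R(x)$ and a compatible valuation $v_L$ such that
$$\operatorname{sign}p=\sigma'(p),\qquad v_L(p)=w(p)+L\mu(p)\qquad(0\ne p\in\mathbf R_d).$$

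Suppose that no real point realizes $\sigma$ on $\mathcal F$. We may assume that $0\notin\mathcal F$. Proposition 1 gives an identity (3) for
$$G=\{\sigma(p)p:p\in\mathcal F,\ \sigma(p)\ne0\},\qquad H=\{p\in\mathcal F:\sigma(p)=0\}.$$
The elements of $G$ have $\mu=0$, and they are positive in each of our orderings. Hence $0<\pi^{2M}\le-\sum_h\delta_hh$, and so
$$v_L\Big(\sum_h\delta_hh\Big)\le2M\sum_{g\in G}w(g).$$
On the other hand, $v_L(h)\ge w(h)+L$ for $h\in H$. Since $v_L(x_i)\ge w(x_i)$, each $v_L(\delta_h)$ is bounded below independently of $L$. For large $L$ this is a contradiction. This proves Theorem 2, and Theorem 1 follows by Lemma 1. □

## 5 Dependence on the Number of Variables

The constant in Theorem 1 cannot be chosen independently of $n$. The construction below uses a truncated monomial order that is not induced by weights; compare the non-coherent term orders studied by Maclagan [22]. Expander graphs play the same role as in Grigoriev's lower bound [10].

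**Theorem 3** *There is an absolute constant $c_0>0$ with the following property. For all sufficiently large even $n$, and all $d$ sufficiently large in terms of $n$, some system of degree $d$ in $n$ variables has no real solution and no certificate of degree less than $c_0nd$.*

*Proof* There is a constant $\beta>0$ such that, for all large $\nu$, some $4$-regular graph on $\nu$ vertices has at least $\beta|S|$ edges leaving each vertex set $S$ with $|S|\le\nu/2$ (see [14]). Give this graph an Eulerian orientation, and index the variables by its $n=2\nu$ edges. Put $s=\lfloor d/4\rfloor$, and choose distinct primes $s_e\in[s,2s]$, one for each edge. Consider the system
$$x_e>0\quad\text{for all edges }e,\qquad\prod_{e\text{ into }i}x_e^{s_e}>\prod_{e\text{ out of }i}x_e^{s_e}\quad\text{for all vertices }i.\tag{16}$$
It has degree at most $d$. Multiplying the vertex inequalities shows that it has no solution.

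For $a\in\mathbb R^\nu$ put $(\nabla a)_e=s_e(a_{\operatorname{head}(e)}-a_{\operatorname{tail}(e)})$, and let $\Lambda=\nabla\mathbb Z^\nu$. If $\nabla a$ is integral, then summing $\pm(\nabla a)_e/s_e$ around a cycle shows that $s_e$ divides $(\nabla a)_e$ for each edge of the cycle. Every edge lies on a cycle, so $\Lambda=\mathbb Z^n\cap\nabla\mathbb R^\nu$. Thus $\mathbb Z^n/\Lambda$ is torsion-free, and we fix a total group order on it.

Let $d\le D<\beta s\nu/8$, and let $l\in\Lambda$ satisfy $\|l\|_1\le2D$. Write $l=\nabla a$, where $a$ is integral and has median zero. Expansion, applied to the sets $\{a>0\}$ and $\{a<0\}$, gives $\|l\|_1\ge\beta s\,|\operatorname{supp}a|$. Hence $l=\nabla a(l)$ for a unique vector $a(l)$ with fewer than $\nu/4$ nonzero entries. If $l$, $l'$ and $l+l'$ are three such lattice vectors, then $a(l)+a(l')-a(l+l')$ is constant and vanishes somewhere. So it is zero.

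For monomials of degree at most $D$, declare $x^\alpha>x^{\alpha'}$ in either of two cases: the class of $\alpha-\alpha'$ in $\mathbb Z^n/\Lambda$ is positive, or this class is zero and $a(\alpha-\alpha')$ is lexicographically positive. This is a total order compatible with multiplication. The sign of the coefficient of the largest monomial is therefore a sign rule of degree $D$.

This rule satisfies (16), because the difference of exponents at the vertex $i$ is the image under $\nabla$ of the $i$th unit vector. By Lemma 1 there is no certificate of degree $D$, and we may take $c_0=\beta/80$. □

## 6 Conclusion

When inequality generation is combined with branching on the signs of polynomials, the optimal value of every polynomial program in fixed dimension can be certified in a degree proportional to the degree of the problem. For large $n$, and $d$ large in terms of $n$, the worst-case degree lies between a constant multiple of $nd$ and $C_nd$. A single Positivstellensatz identity can need degree $d^{n-1}$.

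Three questions remain open. Our constant $C_n$ is at least doubly exponential in $n$, and we do not know whether a polynomial in $n$ suffices. The proof of Lemma 1 gives no bound on the number of nodes and no rule for selecting the polynomials, whereas the subproblems of [9] supply such a rule for cuts. Finally, our argument uses branching throughout, and it does not decide whether degree $C_nd$ is enough for a scheme that only adds, multiplies and divides valid inequalities.
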